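# Nearly Tight Lower Bounds for Switching Cost Aware Rounding on Non-uniform Dyadic Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching cost aware rounding (SCARP) computes a binary control of least switching cost within a prescribed integral deviation from a relaxed control. Non-uniform dyadic grids have been proposed to make SCARP cheaper by lowering the number $N$ of cells. We study its worst-case complexity on such grids for a fixed dimension $d$ and a fixed number of modes $M$, where $M\ge2$ if $d=1$ and $M\ge3$ if $d\ge2$.

SCARP becomes NP-hard already on an interval, where it is polynomial on uniform grids. It can be solved in time $2^{O(N^{d/(d+1)}\log N)}$, and the Exponential Time Hypothesis excludes time $2^{o(N^{d/(d+1)})}$. In this sense the range of cell sizes acts as one additional space dimension. Unconditionally, exact linear formulations need $2^{\Omega(N^{d/(d+1)}/\log N)}$ inequalities in the worst case. The hardest grids contain cells that are far smaller than the tolerance. We prove that such cells are necessary for the running time bound, and that greedy refinement from a single cell does not create them.

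## 1 Introduction

This article concerns the cost of the rounding step in the combinatorial integral approximation of mixed-integer optimal control problems [19]. The method first solves a continuous relaxation, whose solution $\alpha:\Omega\to\mathbb R^M$ takes values in the unit simplex. It then replaces $\alpha$ by a binary control $\omega$, which selects one of $M$ modes on each cell of an ordered partition $\mathcal T=(T_1,\dots,T_N)$ of $\Omega\subset\mathbb R^d$. The rounding error is

$$d^{\mathcal T}(\alpha,\omega)=\max_{1\le i\le N}\Big\|\int_{T_1\cup\dots\cup T_i}(\alpha-\omega)\,\mathrm ds\Big\|_\infty .$$

Driving this error to zero on suitably refined grids gives weak-$^*$ convergence of the controls [16].

Switching cost aware rounding (SCARP) selects a control of least switching cost among those with $d^{\mathcal T}(\alpha,\omega)\le\Delta$. On uniform one-dimensional grids this is a shortest path problem, which is polynomial for fixed $M$ [4]. On multi-dimensional domains it is much more expensive [5].

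Bestehorn, Hansknecht, Kirches and Manns [6] therefore proposed to reduce $N$ by non-uniform refinement. They note that the shortest path approach extends to grids whose cell volumes are multiples of a common unit. They also observe that on dyadic grids every deviation constraint is a sequential knapsack constraint. One such constraint can be handled in polynomial time [13], and its polytope is known [18]. From this structure they derive valid inequalities, which reduce the duality gaps in their experiments but leave them large. Two questions follow. How well does $N$ measure the difficulty of SCARP once the grid is non-uniform? Can further valid inequalities close the gaps?

Known complexity results concern other settings. Bestehorn and Kirches [7] study rounding with switching costs on equidistant time grids. For trust-region subproblems with total variation, Severitt and Manns [20] prove NP-hardness in one dimension with arbitrary integer weights. Manns and Severitt [17] prove it in two dimensions, provided that a bisection problem is NP-hard. Buchheim [8] studies extended formulations for other classes of switching constraints.

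**Contribution.** Fix $d$ and $M$, with $M\ge2$ if $d=1$ and $M\ge3$ if $d\ge2$. Let $\lambda_{\min}$ be the smallest cell volume and put

$$h=\log_2(2+\Delta/\lambda_{\min}).$$

We prove that SCARP on dyadic grids is NP-hard, even for $d=1$ and $M=2$. Under the Exponential Time Hypothesis (ETH) it cannot be solved in time $2^{o(N^{d/(d+1)})}$ (Corollary 10). This holds for unit switching costs, for the Hilbert order and every other hierarchical order that is computable in polynomial time, and on instances for which sum-up rounding returns a feasible control. The parameters $d=2$, $M=3$ and unit costs of the benchmark in [6] are included.

We show that the exponent is optimal up to a factor $\log N$. SCARP can be solved in time $2^{O(\psi\log N)}$, where

$$\psi=\min\{N^{1-1/d}h^{1/d},\;N^{d/(d+1)}\}\tag{1}$$

(Theorem 13). For $d\ge2$, our lower bound also matches the dependence on $h$, for $h$ of order $N^\gamma$ with rational $\gamma\in[0,1/(d+1)]$. Uniform grids have $h=O(\log N)$ and hence exponent $N^{1-1/d}$ up to logarithms. Unrestricted dyadic grids replace $d$ by $d+1$ in this expression.

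We also prove, without any complexity assumption, that exact linear formulations need $2^{\Omega(N^{d/(d+1)}/\log N)}$ inequalities in the worst case (Corollary 11). So no family of valid inequalities of polynomial size yields the convex hull on all dyadic grids, even with auxiliary variables.

The refinement algorithm of [6] returns our hard grids unchanged when it is started on them. When it is started on a single cell, however, we show that it keeps $h=O(\log N)$ (Proposition 14). The exponent $d/(d+1)$ therefore does not occur in that use of the algorithm. It limits what can be derived from the dyadic structure and the number of cells alone.

Our proofs use several known ideas. Routing a formula through a box follows the wiring method of de Berg et al. [3]. The separator argument adapts the concentric cubes of [3, 12] and Baker's deletion of levels [2].

**Structure of the Remainder.** Section 2 contains the definitions. We prove the lower bounds in Section 3 and the upper bounds in Section 4.

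## 2 Notation and Preparations

We write $[n]=\{1,\dots,n\}$, $e_m$ for the unit vectors, $\lambda$ for the Lebesgue measure, and $\mathcal H^{d-1}$ for the Hausdorff measure. Let $\Omega=[0,1)^d$ and $b=2^d$. Two sets *touch* if their closures intersect. They *share an interface* if this intersection has positive $\mathcal H^{d-1}$-measure. Implicit constants may depend on $d$ and $M$. Running times omit a polynomial factor in the input length.

**Definition 1.** A *dyadic grid* arises from $(\Omega)$ by repeatedly replacing a cell, at its place in the order, by its $b$ congruent subcubes. For $d=1$ the left half comes first. For $d\ge2$ the subcubes may be ordered arbitrarily. A *traversal* is a polynomial-time rule that prescribes this order for every dyadic cube.

The cubes that occur in the process are called *nodes*. They form a tree with fewer than $2N$ nodes whose leaves are the cells. A node of depth $j$ has volume $b^{-j}$. The Hilbert and Morton orders are traversals.

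**Definition 2.** An instance of SCARP consists of a dyadic grid, a cellwise constant relaxed control $\alpha$, a tolerance $\Delta>0$, and symmetric costs $c(m,m')\ge0$ with $c(m,m)=0$. All data are rational. A control $\omega$ with value $e_{m_i}$ on $T_i$ is *feasible* if $d^{\mathcal T}(\alpha,\omega)\le\Delta$. The task is to minimize

$$J(\omega)=\sum_{i<k}\mathcal H^{d-1}(\overline{T_i}\cap\overline{T_k})\,c(m_i,m_k)$$

over the feasible controls. The costs are *unit costs* if $c(m,m')=1$ for $m\ne m'$.

With unit costs, $J$ agrees up to a constant factor with the objective of the integer program solved in [6, Section 5].

By *sum-up rounding* we mean the variant in [6, Algorithm 2]. It visits the cells in order. If $\alpha=e_m$ on $T_i$, it selects mode $m$. Otherwise it selects a largest component of $\int_{T_1\cup\dots\cup T_{i-1}}(\alpha-\omega)+\int_{T_i}\alpha$. The *greedy refinement* [6, Algorithm 1] stops as soon as sum-up rounding returns a feasible control. Until then it splits a cell that maximizes

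$$\delta(T)=\max_{m\in[M]}\min\Big\{\int_T\alpha_m,\ \int_T(1-\alpha_m)\Big\}.$$

A *formula* is a conjunction of clauses with one to three literals each. Its *length* $n$ is the number of literal occurrences. ETH implies that satisfiability cannot be decided in time $2^{o(n)}$ [15].

**Definition 3.** An instance with unit costs *encodes* a formula $\Phi$ with threshold $J_0$ if the following hold.

1. Sum-up rounding returns a feasible control.
2. Every feasible control has $J(\omega)\ge J_0$.
3. Each variable of $\Phi$ has a designated cell. Reading mode 1 on that cell as "true" maps the feasible controls of cost $J_0$ onto the satisfying assignments of $\Phi$.

## 3 Lower Bounds on Non-uniform Grids

We first show how cells that are larger than the tolerance impose exact volume equations. We use this for $d=1$ in Section 3.2 and for $d\ge2$ in Sections 3.3 and 3.4. The consequences follow in Section 3.5.

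### 3.1 Exact Tests

Both constructions start from a uniform dyadic grid. We call its cubes *blocks*, denote their volume by $L$, and set $\Delta=L/8$. Some blocks will be subdivided. We will specify a binary *reference control* $\bar\omega$. For a control $\omega$ and a position $i$ in the order, put

$$p=\int_{T_1\cup\dots\cup T_i}(\alpha-\bar\omega),\qquad z=\int_{T_1\cup\dots\cup T_i}(\bar\omega-\omega).$$

Then $\omega$ is feasible if and only if $\|p+z\|_\infty\le\Delta$ at all positions.

A *test* is a sequence of undivided blocks of one of the following two types. Components of $p$ that are not displayed are zero.

| Type | Reference modes | Values of $p/\Delta$ after the blocks |
|---|---|---|
| A | $3,1,2,3$ | $(\tfrac12,\tfrac12,-1),\ (-\tfrac12,\tfrac12,0),\ (-\tfrac12,-\tfrac12,1),\ 0$ |
| B | $1,2,1$ | $(-1,1),\ (1,-1),\ 0$ |

Between the blocks of one test there may only be undivided blocks that belong to no test. Outside the test blocks we set $\alpha=\bar\omega$. On a test block with reference mode $m$ we set $\alpha=e_m+v/L$, where $v$ is the increment of $p$ required by the table. In every case $v$ has sum zero, satisfies $\|v\|_\infty\le2\Delta$, and is negative only in component $m$. Hence $\alpha$ is a relaxed control.

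**Lemma 4.**

1. Sum-up rounding returns $\bar\omega$, and $\bar\omega$ is feasible.
2. Every feasible $\omega$ equals $\bar\omega$ on the undivided blocks. It satisfies $z_3=0$ at every test A and $z_1=z_2=0$ at every test B.
3. Conversely, a control with the properties in claim 2 is feasible if $\|z\|_\infty\le\Delta/2$ at all positions.

*Proof.* Sum-up rounding copies $\bar\omega$ outside the test blocks. On a test block with reference mode $m$ it compares, by induction, the components of $p+Le_m$. Since $\|p\|_\infty\le\Delta$, it selects $m$. This proves claim 1.

Suppose that $\omega$ uses a mode $m'$ other than the reference mode on an undivided block. Then component $m'$ of $p+z$ falls by at least $L-2\Delta=6\Delta$ on this block, so $\omega$ is infeasible. For a feasible control, $z$ is therefore constant during each test. In test A, $p_3$ takes both values $\pm\Delta$, which forces $z_3=0$. The same argument applies to $p_1$ and $p_2$ in test B. This proves claim 2.

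For claim 3, note that at every position each component either has $|p_m|\le\Delta/2$, or has $|p_m|=\Delta$ and $z_m=0$. ∎

### 3.2 One-dimensional Domains

A control that switches once in a block selects a grid point of that block, and a test prescribes the sum of the selected points. A deep dyadic grid contains many unwanted points. We exclude them by giving each block its own finest scale.

**Theorem 5.** Let $d=1$ and $M\ge2$. Every formula of length $n$ is encoded by an instance with $N=O(n^2)$ cells that can be constructed in polynomial time.

*Proof.* We start with the textbook reduction to Subset Sum. Use one decimal digit per variable and one per clause. Each literal gives a number with a 1 at the digit of its variable and at the digits of the clauses that contain it. Each clause gives two further numbers with a single 1 at its digit. The target $A$ has 1 at the variable digits and 3 at the clause digits. No carries occur. We obtain $\nu=O(n)$ positive integers $a_1,\dots,a_\nu$ with $O(n)$ bits. The binary solutions of $\sum_ia_ix_i=A$, restricted to the positive literals, are exactly the satisfying assignments. Choose $D=O(n)$ with $2^D\ge16(A+\sum_ia_i)$.

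**The instance.** For $i\in[\nu]$, blocks $3i-2$ and $3i$ are undivided and have reference modes 1 and 2, respectively. A test B follows block $3\nu$. Fewer than $3\nu+3$ further blocks of mode 1 complete the number of blocks to a power of two.

Rescale block $3i-1$ to $[0,1)$ and put

$$t_i^0=2^{-D-i},\qquad t_i^1=a_i2^{-D}+2^{-D-i}.$$

Bisect every dyadic interval that contains one of these two points in its interior. All grid points of the block are then multiples of $2^{-D-i}$, and $t_i^0,t_i^1$ are the only odd multiples. The block has $O(D+\nu)$ cells, so $N=O(n^2)$.

In block $3i-1$ the reference control has mode 1 on $[0,t_i^0)$. For $i=\nu$ it also has mode 1 on $[2^{-\ell},2^{-\ell+1})$ whenever the $\ell$-th binary digit of $A2^{-D}$ is 1. These intervals are unions of cells. The remaining cells of the subdivided blocks have mode 2. The volume of mode 1 in these blocks is thus $LS$, where

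$$S=A2^{-D}+\sum_{i=1}^\nu2^{-D-i}.$$

**Controls of least cost.** Put $J_0=2\nu+2$. By Lemma 4, a feasible control switches at least once between blocks $3i-2$ and $3i$, once at the end of block $3i$, and twice within the test. So $J\ge J_0$.

If $J=J_0$, the control switches from mode 1 to mode 2 at a single grid point $t_i\in[0,1]$ of each block $3i-1$. The test gives $\sum_it_i=S$. We show $t_i\in\{t_i^0,t_i^1\}$ by downward induction on $i$. If this holds for all larger indices, then

$$\sum_{\ell\le i}t_\ell\equiv\sum_{\ell\le i}2^{-D-\ell}\pmod{2^{-D}}.$$

Reduction modulo $2^{-D-i+1}$ shows that $t_i$ is an odd multiple of $2^{-D-i}$, which completes the induction. Writing $t_i=t_i^{x_i}$, we obtain $\sum_ia_ix_i=A$.

Conversely, let $x$ solve this equation and switch at the points $t_i^{x_i}$. The resulting control has cost $J_0$ and passes the test. It differs from $\bar\omega$ on a set of volume at most $(A+\sum_ia_i)2^{-D}L\le\Delta/2$, so it is feasible by Lemma 4. The cell immediately to the right of $t_i^0$ has mode 1 exactly if $x_i=1$. This provides the designated cells. ∎

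### 3.3 Systems of Equations in a Box

For $d\ge2$ we first arrange the formula in a box of dimension $d+1$. Its last coordinate will later be represented by the cell size.

**Definition 6.** A *box system* has points $(s,\eta)\in[k]^d\times\{0,\dots,H-1\}$, wires, and equations.

- A *wire* joins points $(s,\eta)$ and $(s',\eta')$ with $\|s-s'\|_1=1$ and $|\eta-\eta'|\le1$. Its *height* is $\min\{\eta,\eta'\}$. Parallel wires are allowed.
- An *equation* at a point prescribes the sum of the bits on a set of wire ends at that point. Its right-hand side is an integer between 0 and the size of the set.

A *solution* gives complementary bits to the two ends of every wire and satisfies all equations. The system has *multiplicity* $K$ if each point has at most $K$ equations, and at most $K$ wires have the same pair $\{s,s'\}$ and the same height.

We use a routing result of Alon, Chung and Graham [1]. Let $\operatorname{rt}(G)$ be the number of rounds needed to realize any permutation of tokens on the vertices of $G$, where each round exchanges tokens along a matching. A path with $\ell$ vertices has $\operatorname{rt}\le\ell$. Cartesian products satisfy $\operatorname{rt}(G\times G')\le2\operatorname{rt}(G)+\operatorname{rt}(G')$. Both bounds are constructive.

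**Lemma 7.** Let $d\ge2$, let $\Phi$ have length $n$, and let $1\le H\le n^{1/d}$ be an integer. In polynomial time one can construct a box system with $k=\Theta((n/H)^{1/(d-1)})$ and constant multiplicity $K$. Its solutions, restricted to certain wire ends, are exactly the satisfying assignments of $\Phi$.

*Proof.* Replace every occurrence of a variable by a new variable, and join the copies by a cycle of implications [21]. The new formula has at most $2n$ variables and at most $2n$ clauses. Its incidence graph is bipartite of degree at most three and thus splits into three matchings.

Let $k_0$ be the least integer with $k_0^{d-1}H\ge2n$. Then $k_0\ge H$. The grid graph $P=[k_0]^{d-1}\times\{0,\dots,H-1\}$ therefore has $\operatorname{rt}(P)\le(2d-1)k_0$. Put $k=(2d-1)k_0+1$ and place a copy of $P$ in every slice $s_1=\text{const}$. Assign the variables to distinct points of the first copy and the clauses to distinct points of the last.

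Extend each of the three matchings to a permutation of $P$ and route it, with one round between consecutive slices. A token that rests or changes $\eta$ reaches the next slice along one wire. Any other token first moves within its slice and then advances, which takes two wires. This gives a path of wires for each literal occurrence, and at most six paths pass through any point.

At each inner point of a path, require its two adjacent ends to sum to 1. If the first end of the path carries $y$, the last end then carries $1-y$.

A free bit at a point is provided by a wire whose other end occurs in no equation. At a variable point, introduce free bits $x,\bar x$ with $x+\bar x=1$. For the first end $y$ of a path, require $y+x=1$ if the occurrence is positive and $y+\bar x=1$ if it is negative. The last end then carries the value of the literal. At a clause point, require the arriving literals and two free bits to sum to 3. This is possible exactly if the clause is satisfied. Every point has a bounded number of ends and equations. ∎

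### 3.4 Multi-dimensional Domains

Let $d\ge2$ and $M\ge3$, and fix a traversal and a box system of multiplicity $K$. Mode 3 will serve as an insulator between regions that represent a bit by mode 1 or 2. Switching costs copy bits between adjacent regions. The tests add the bits at each scale separately.

Put $\kappa=6dK$ and $\Lambda=2K(H+1)$. Let $B=b^t$ be the least power of $b$ with $B\ge16\kappa$.

**Towers.** Choose a block and one of its vertices, the *anchor*. Let $Q_j$ be the dyadic subcube at the anchor with volume $LB^{-j}$. Split all dyadic subcubes at the anchor, from $Q_0$ down to and including $Q_{\Lambda+1}$. Then split one child of $Q_{\Lambda+1}$. Finally, split the child of that cube which has the centre of $Q_{\Lambda+1}$ as a vertex. One of the $b$ smallest cells is called the *marker*. The subdivided block is a *tower*, and $Q_j\setminus Q_{j+1}$ is its *layer* $j$ for $0\le j\le\Lambda$. Towers have the following properties.

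**(T1)** The cells of a layer are connected through interfaces. Two distinct layers of a tower share an interface exactly if they are consecutive. Here we use that the graph of the $d$-cube stays connected after one vertex is deleted.

**(T2)** A layer $j\ge1$ touches only blocks whose closure contains the anchor. If two towers have a common face and the same anchor, then layer $j$ of one shares an interface with layer $j$ of the other, and with no other part of that tower.

**(T3)** The $b$ smallest cells lie in the interior of $Q_{\Lambda+1}$.

**(T4)** Let $U$ consist of the marker and some layers. Every union of cells of the tower with volume $\lambda(U)$ consists of the same layers and one of the $b$ smallest cells.

To see (T4), measure volume in units of the marker. The tower has $b$ cells of volume 1 and $b-1$ cells of each larger volume that occurs. Since $\lambda(U)\equiv1\pmod b$, exactly one smallest cell is used. Uniqueness of the base-$b$ expansion determines how many cells of each other size are used. Each of these numbers is $0$ or $b-1$, so the cells are determined too.

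**Placement.** Divide $\Omega$ into congruent dyadic *sites*, with between $2k+1$ and $4k+2$ sites per axis, indexed by nonnegative integer vectors. Each site consists of $R^d$ blocks, where $R$ is a constant power of two chosen below. For $s\in[k]^d$, site $2s$ is an *equation site*. For adjacent $s,s'\in[k]^d$, site $s+s'$ is a *storage site*. It has a common face with both $2s$ and $2s'$.

Each storage site $s+s'$ receives $3K$ *registers*, indexed by $[K]\times\mathbb Z_3$. A register consists of two *links*, one to site $2s$ and one to site $2s'$. A link is a pair of towers with a common face and the same anchor. Its *store* lies in the storage site and its *tap* in the equation site. Every site thus contains at most $\kappa$ towers.

Let $q_0=9^d\kappa+7$. We place the links so that:

- towers of different links do not touch;
- in the order of the traversal, each tower is followed by $q_0$ undivided blocks of its own site.

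This can be done one link at a time. A link has $R^{d-1}$ candidate positions on the common face of its two sites. The two requirements exclude a number of candidates that is bounded in terms of $d$ and $K$. A sufficiently large constant $R$ therefore leaves a candidate.

At most $9^d\kappa$ blocks of a site touch a tower. Among the $q_0$ blocks after any tower, at least seven therefore touch no tower. The first four of these form a test A. After the last tower of each site, the next three form a test B.

**Bodies.** Number the wires with pair $\{s,s'\}$ and height $\eta$ by distinct indices $i\in[K]$. Wire $i$ uses register $(i,\eta\bmod3)$ of site $s+s'$, and it *lives* in the layers

$$2K\eta+i,\ \dots,\ 2K(\eta+2).$$

Wires of the same storage site start in different layers. The lifetimes of two wires in the same register are separated by unused layers.

Assign the $q$-th equation at the point $(s,\eta)$ to layer $2K\eta+K+q$ of site $2s$. Every wire with an end at $(s,\eta)$ lives in this layer.

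Consider a wire end at a point $(s,\eta)$, and take the link to site $2s$ in the register of its wire. The *body* of the end consists of

- the layers of the store in which the wire lives, and
- the layers of the tap that are assigned to equations containing the end.

Layers that belong to a body are called *open*. By (T1) and (T2), every body is connected through interfaces, and different bodies share no interface.

**The reference control.** For a storage site $\sigma$, let $r_{\sigma,j}$ be the number of its wires that live in layer $j$. For an equation site, let $r_{\sigma,j}$ be the right-hand side of the equation assigned to layer $j$, or $0$ if there is none. In both cases $\sigma$ has at least $r_{\sigma,j}$ open layers with index $j$. Give mode 1 to exactly $r_{\sigma,j}$ of them. Give mode 2 to the other open layers and to the markers. Test blocks have their prescribed modes, and everything else has mode 3.

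**Lemma 8.** There is a number $J_0$, computable in polynomial time, such that every feasible control $\omega$ has the following properties.

1. It uses only modes 1, 2 and 3. In each tower, the cells outside mode 3 are the open layers and one of the $b$ smallest cells.
2. In each site, mode 1 occupies the same volume as in $\bar\omega$.
3. With unit costs, $J(\omega)-J_0$ is the total area of the interfaces between modes 1 and 2 inside the bodies.

*Proof.* By Lemma 4, $z$ changes only in towers, and $z_3$ vanishes initially and at every test A. Exactly one tower precedes the first such test, and exactly one lies between any two consecutive ones. So in every tower, mode 3 occupies the same volume as in $\bar\omega$, and (T4) applies.

At a test B we have $z_1=z_2=z_3=0$. The other components of $z$ are nonpositive, because $\bar\omega$ does not use these modes. As the components sum to zero, $z=0$. This proves claims 1 and 2.

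By (T3), the exceptional smallest cell of a tower has only neighbours of mode 3. It contributes its surface area to $J$, whatever its position and mode. By (T2) and the placement of the tests, a cell of a body shares interfaces only with cells of the same body and with cells of mode 3. The contribution of the latter interfaces does not depend on $\omega$. All remaining interfaces lie between cells of fixed modes. The sum of these constant contributions is $J_0$. ∎

**Theorem 9.** Let $d\ge2$ and $M\ge3$, and fix a traversal. For every formula $\Phi$ of length $n$ and every integer $1\le H\le n^{1/d}$, one can construct in polynomial time an instance that follows the traversal, encodes $\Phi$, and has

$$N=\Theta\big(n^{d/(d-1)}H^{-1/(d-1)}\big),\qquad h=O(H).$$

*Proof.* Apply the construction to the box system of Lemma 7. There are $\Theta(k^d)$ blocks and $\Theta(k^d)$ towers, and each tower has $\Theta(H)$ cells. This gives the bound on $N$. The bound on $h$ follows from $\lambda_{\min}=LB^{-\Lambda-1}b^{-3}$. Lemmas 4 and 8 give properties 1 and 2 of Definition 3.

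Let $\omega$ be feasible with $J(\omega)=J_0$. By Lemma 8, each body has a single mode. Give the corresponding wire end the bit 1 if this mode is 1, and the bit 0 otherwise. Let $y_{\sigma,j}$ count the open layers with index $j$ and mode 1 in site $\sigma$.

We claim that $y_{\sigma,j}=r_{\sigma,j}$ for all $j$. Otherwise take the least $j$ at which they differ. In these layers, the volumes of mode 1 in $\omega$ and $\bar\omega$ differ by at least $(B-1)LB^{-j-1}$. All other differences in the site that could offset this lie in its at most $\kappa$ cubes $Q_{j+1}$. Their total volume is at most $\kappa LB^{-j-1}$. Since $\kappa<B-1$, this contradicts claim 2 of Lemma 8.

In the equation sites, the claim says that all equations of the box system hold. In a storage site, consider the wires in the order in which they start. In the first layer of a wire, every other living wire started earlier and, by induction, has complementary bits. The claim then forces the bits of the new wire to sum to 1. Thus the bits form a solution.

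Conversely, given a solution, assign modes to the bodies according to the bits and follow $\bar\omega$ elsewhere. Then $y_{\sigma,j}=r_{\sigma,j}$ for all $\sigma$ and $j$. Hence $z_3$ vanishes everywhere, and $z=0$ after the last tower of each site. The open layers of a site have total volume at most $\kappa L/B\le\Delta/2$. By Lemma 4 the control is feasible, and by Lemma 8 its cost is $J_0$. The designated cells are taken from the bodies of the ends that represent the variables of $\Phi$. ∎

### 3.5 Running Times and Linear Formulations

Throughout this subsection, either $d=1$ and $M\ge2$, or $d\ge2$ and $M\ge3$ with a fixed traversal. All statements hold for unit costs and for instances on which sum-up rounding is feasible.

**Corollary 10.** SCARP on dyadic grids is NP-hard. Under ETH the following hold.

1. It cannot be solved in time $2^{o(N^{d/(d+1)})}$.
2. For $d\ge2$ and every rational $\gamma\in[0,1/(d+1)]$, there is a constant $C$ such that the instances with $h\le CN^\gamma$ cannot be solved in time $2^{o(N^{1-(1-\gamma)/d})}$.

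*Proof.* Theorem 5 and Theorem 9 with $H=\lfloor n^{1/d}\rfloor$ give $N=O(n^{(d+1)/d})$. This proves NP-hardness and claim 1. For claim 2, take $H=\lfloor n^{\gamma d/(d-1+\gamma)}\rfloor$. Then $H=\Theta(N^\gamma)$ and $N^{1-1/d}H^{1/d}=\Theta(n)$. ∎

An *exact linear formulation* of an instance is a system of linear equations and inequalities, possibly with auxiliary variables, that projects onto

$$\operatorname{conv}\{(\omega,\tau):\ \omega\text{ feasible},\ \tau\ge J(\omega)\}.$$

Here $\omega$ is identified with the vector of its cell values. Completing the integer program of [6] to its mixed-integer hull would give such a formulation.

**Corollary 11.** For infinitely many $N$ there is an instance with $N$ cells for which every exact linear formulation has $2^{\Omega(N^{d/(d+1)}/\log N)}$ inequalities.

*Proof.* Göös, Jain and Watson [10, Theorem 1 and the sentence after it] give graphs of bounded degree on $n$ vertices whose independent set polytopes have extension complexity $2^{\Omega(n/\log n)}$. The independent sets are the satisfying assignments of the clauses $\neg x_u\vee\neg x_v$ for the edges $uv$, together with a tautological clause for each isolated vertex. This formula is satisfiable and has length $O(n)$. Encode it with $N=O(n^{(d+1)/d})$ cells.

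Add the equation $\tau=J_0$ to an exact formulation. By Definition 3, the resulting system projects onto the independent set polytope. Since $n=\Omega(N^{d/(d+1)})$, the bound follows. ∎

## 4 Upper Bounds on Non-uniform Grids

In this section $d\ge1$ and $M\ge2$ are fixed, and the switching costs are arbitrary. We associate a graph of small treewidth with the grid and express SCARP by local conditions on this graph. We then bound $h$ for the greedy refinement.

### 4.1 The Graph of a Grid

Let $G$ be the graph whose vertices are the nodes of volume at most $4\Delta$. These nodes occupy $O(h)$ consecutive depths. The graph has three kinds of edges:

- *tree edges* between a node and its children;
- *order edges* between consecutive nodes of the same depth;
- *interface edges* between cells that share an interface.

We use the following standard criterion [14]. Suppose that for every vertex set $X$, one can delete at most $\ell$ vertices so that each remaining component contains at most $(1-\varepsilon)|X|$ vertices of $X$. Then the treewidth is $O_\varepsilon(\ell)$. The usual statement has $\varepsilon=1/2$, and the general case follows by repeating the deletion for the heaviest component.

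**Lemma 12.** The treewidth of $G$ is $O(\psi)$, with $\psi$ as in (1).

*Proof.* **Few depths.** Let $G_I$ be the subgraph induced by the nodes whose depth lies in a set $I$. Let $n_j\ge1$ be the number of nodes of depth $j\in I$. We first show

$$\operatorname{tw}(G_I)=O\Big(\sum_{j\in I}n_j^{1-1/d}\Big)=O\big(|I|^{1/d}N^{1-1/d}\big).\tag{2}$$

The second estimate is Hölder's inequality. For the first, fix a nonempty vertex set $X$ and put $\varepsilon=6^{-d}/2$. Let $Q$ be a deepest node of the whole tree that contains at least $\varepsilon|X|$ members of $X$ as subsets. Let $a$ be its side length, and let $3Q$ be the concentric cube of side $3a$. Choose $\rho$ uniformly from $(1,3)$, and let $Z$ be the concentric cube of side $\rho a$.

Delete from $G_I$ the nodes that touch $\partial Z$, and the nodes of side at least $a$ that touch $3Q$. Every remaining node is either *inner* or *outer* with respect to $Z$. Tree and interface edges join touching nodes, so only order edges can join an inner node to an outer one. Delete the endpoints of these order edges as well.

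Each inner node lies in one of the $6^d$ dyadic cubes of side $a/2$ that tile $3Q$. By the choice of $Q$, at most $|X|/2$ members of $X$ are inner. No node contained in $Q$ is outer, so at most $(1-\varepsilon)|X|$ members are outer.

It remains to count the deleted nodes of depth $j$. Only $O(1)$ of them have side at least $a$. If $d=1$, there are $O(1)$ in total, because $\partial Z$ consists of two points and the inner nodes of each depth are consecutive.

Let $d\ge2$. A dyadic cube of side $a2^{-i}$, $i\ge1$, can touch $\partial Z$ only if it lies in $3Q$. It then does so with probability at most $2^{-i}$, and there are $3^d2^{di}$ such cubes. Take any fixed family of at most $n_j$ dyadic cubes of side less than $a$. The expected number of its members that touch $\partial Z$ is at most

$$\sum_{i\ge1:\,2^{di}\le n_j}3^d2^{(d-1)i}+n_j\cdot n_j^{-1/d}=O(n_j^{1-1/d}).\tag{3}$$

This bounds the expected number of small nodes of depth $j$ that touch $\partial Z$.

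Now consider the order edges of depth $j$ between inner and outer nodes. At most $2\cdot6^d$ of them leave one of the cubes of side $a/2$, because the nodes within such a cube are consecutive. For every other such edge, the lowest common ancestor of its endpoints has side less than $a$ and touches $\partial Z$. Fewer than $n_j$ nodes occur as the lowest common ancestor of an order edge of depth $j$, and each does so for at most $b-1$ edges. Hence (3) bounds the expected number of these edges too. Summing over $j$ and fixing a suitable $\rho$ proves (2).

**Many depths.** Applied to all depths of $G$, (2) gives the first term in (1). For the second, put $q=\lceil N^{1/(d+1)}\rceil$. Choose a residue class of depths modulo $q$ that contains at most $2N/q$ nodes. Delete these nodes, together with all larger cells that share an interface with one of them. There is at most one such cell per face, so $O(N/q)$ vertices are deleted.

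Tree and order edges do not skip a depth. Suppose that an interface edge skips a deleted depth. Then the ancestor of its smaller endpoint at that depth shares an interface with its larger endpoint, which has therefore been deleted. So each remaining component occupies fewer than $q$ depths. By (2),

$$\operatorname{tw}(G)=O\big(N/q+q^{1/d}N^{1-1/d}\big)=O(N^{d/(d+1)}).\qquad ∎$$

### 4.2 An Exact Algorithm

The accumulated volume of a mode can take exponentially many values. We split it by scale, so that each node needs only polynomially many labels.

**Theorem 13.** For fixed $d$ and $M$, SCARP on dyadic grids with $N\ge2$ cells can be solved in time $2^{O(\psi\log N)}$, and in particular in time $2^{O(N^{d/(d+1)}\log N)}$.

*Proof.* **Large cells.** If a feasible control uses mode $m$ on $T$, then $\int_T\alpha_m\ge\lambda(T)-2\Delta$. For $\lambda(T)>4\Delta$, at most one mode satisfies this. We fix that mode, or report infeasibility if there is none. The other cells are called *free*; they are the cells in $G$. Costs that involve fixed cells become constants or costs of single free cells.

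Measure volume in units of $\lambda_{\min}$. Let $S_m(v)$ be the volume of the free cells of mode $m$ up to and including the free cell $v$. Feasibility is equivalent to integer bounds

$$l_{v,m}\le S_m(v)\le u_{v,m}.$$

Here a constraint at a fixed cell is merged into the bounds of the last free cell before it, or checked directly if there is none. Let $\Theta$ be the set of all numbers $l_{v,m}$ and $u_{v,m}+1$. Then $|\Theta|\le2NM$, and feasibility depends only on the comparisons $S_m(v)\ge\theta$ for $\theta\in\Theta$.

**Local recursions.** Fix a mode $m$. Let $w_j$ be the volume of a node of depth $j$. For a vertex $v$ of depth $j$, consider the free cells of mode $m$ that precede $v$. Let $g(v)$, $a^-(v)$ and $f^-(v)$ be the volumes of those with depth less than, equal to and greater than $j$, respectively. Define $a^+(v)$ and $f^+(v)$ in the same way, but include the cells contained in $v$. The following relations hold.

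1. The pair $(a^-,f^-)$ at $v$ equals the pair $(a^+,f^+)$ at the preceding node of depth $j$, and is zero if there is none.
2. If $v$ is a cell, then $f^+(v)=f^-(v)$. Moreover, $a^+(v)-a^-(v)$ equals $w_j$ if $v$ has mode $m$, and $0$ otherwise.
3. If $v$ is split and has last child $v'$, then $a^+(v)=a^-(v)$ and $f^+(v)=a^+(v')+f^+(v')$.
4. Every child $u$ of $v$ has $g(u)=g(v)+a^-(v)$. At the least depth of $G$ we have $g=0$.

For a cell $v$ we have $S_m(v)=g(v)+a^+(v)+f^+(v)$.

**Compression.** The numbers $a^\pm$ are multiples of $w_j$ in $[0,Nw_j]$, and we store them exactly.

Let $\lfloor x\rfloor_j$ be the largest element of $\Theta_j=(\Theta\cup\{0\})+w_j\mathbb Z$ that does not exceed $x$. We store $\lfloor f^\pm\rfloor_j$. Since $0\le f^\pm\le Nw_j$, there are $O(N^2)$ possible values. The set $\Theta_{j+1}$ contains $\Theta_j$ and is invariant under shifts by $w_{j+1}$. Relation 3 therefore becomes

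$$\lfloor f^+(v)\rfloor_j=\big\lfloor a^+(v')+\lfloor f^+(v')\rfloor_{j+1}\big\rfloor_j .$$

For $\theta\in\Theta$ we have $\theta-g(v)-a^+(v)\in\Theta_j$. So rounding $f^+(v)$ does not change any comparison $S_m(v)\ge\theta$.

Let $W_j\le Nw_j$ be the total volume of the cells of depth at least $j$. If some $\theta\in\Theta$ satisfies $g(v)<\theta\le g(v)+W_j$, we store $g(v)$ exactly. It is a multiple of $w_j$, so there are $O(N^2)$ such values. Otherwise we store only the set $\{\theta\in\Theta:\theta\le g(v)\}$, for which there are $O(N)$ possibilities. This loses nothing that is needed. For a child $u$ of $v$ we have

$$[g(u),g(u)+W_{j+1}]\subset[g(v),g(v)+W_j],$$

so $u$ inherits the stored set. If $v$ is a cell, then $S_m(v)$ lies in the interval on the right, so all its comparisons are decided.

**Dynamic programming.** Label each vertex with the stored data for all modes, and each cell also with its own mode. There are $N^{O(M)}$ labels per vertex. The compressed relations are conditions on single vertices, tree edges and order edges. They determine the labels uniquely from the modes: compute $a^\pm$ along each depth, then the rounded $f^\pm$ from the greatest depth upwards, and then the data for $g$ downwards.

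Feasibility is a condition on the labels of single cells. The objective is a sum over single cells and interface edges. By Lemma 12, a tree decomposition of width $O(\psi)$ can be found in time $2^{O(\psi)}$. Standard dynamic programming on it solves the labelling problem in time $N^{O(\psi)}$; see [9, Chapter 7] for both steps. ∎

### 4.3 Grids Produced by Greedy Refinement

By Theorem 13, the exponent $d/(d+1)$ can occur only if some cells are far smaller than $\Delta$. We show that the selection rule of [6] does not create such cells on its own.

**Proposition 14.** Start the greedy refinement on the single cell $\Omega$, and let each step replace the selected cell by its $b$ children. If the final grid has $N\ge2$ cells, then

$$\lambda_{\min}>\frac{\Delta}{b(M-1)N}.$$

For fixed $d$ and $M$, SCARP on this grid can be solved in polynomial time if $d=1$, and in time $2^{O(N^{1-1/d}\log^{1+1/d}N)}$ if $d\ge2$.

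*Proof.* Consider an intermediate grid, and let $\delta^*$ be the largest value of $\delta(T)$ on it. For a cell $T$, put $a=\int_T\alpha$ and let $m^*$ index a largest component of $a$. All other components are at most $\lambda(T)/2$ and hence at most $\delta^*$. It follows that

$$\|a-\lambda(T)e_{m^*}\|_2\le2(M-1)\delta^*.$$

On a cell where $\alpha$ is a unit vector, sum-up rounding leaves the accumulated deviation unchanged. On any other cell, it selects a mode that minimizes the Euclidean norm of the new deviation. Comparison with $m^*$ shows that this norm grows by at most $2(M-1)\delta^*$ per cell. The rounding error is therefore at most $2(M-1)N\delta^*$.

A cell is split only if this error exceeds $\Delta$. The selected cell then has volume at least $2\delta^*>\Delta/((M-1)N)$. This proves the bound on $\lambda_{\min}$ and gives $h=O(\log N)$.

For $d\ge2$ we apply Theorem 13. For $d=1$, the deviation after a given cell lies in $[-\Delta,\Delta]^M$ and in a fixed translate of $\lambda_{\min}\mathbb Z^M$. It thus takes $O(N^M)$ values. The shortest path algorithm over these values and the current mode, as in [4], is polynomial. ∎

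## 5 Conclusion

Assuming ETH, we determined the exponent of the worst-case running time of SCARP on dyadic grids up to a factor $\log N$, for $M\ge2$ on intervals and for $M\ge3$ in higher dimensions. The range of cell sizes contributes one full dimension. In particular, the tractability of the one-dimensional problem and of single sequential knapsack constraints does not extend to all dyadic grids. Exact linear formulations of polynomial size are excluded unconditionally.

A refinement strategy should therefore control the ratio of the tolerance to the smallest cell volume as well as the number of cells. The greedy rule of [6] does so when it starts from a single cell. We leave open whether the lower bound holds for two modes in dimensions $d\ge2$, and whether the logarithmic factors can be removed.
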